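# The Price of an Unknown Noise Covariance in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x$ from $n$ i.i.d. observations $Y_i=Kx+U_i$ in a Hilbert space. The operator $K$ is known, $x$ lies in a compact ellipsoid, and the noise covariance $\Sigma$ is unknown. Only a bound $M$ on the $L^q$ norm of $\|U_i\|$ is given; $q=\infty$ stands for Gaussian noise with $\operatorname{tr}\Sigma\le M^2$.

We construct an estimator that competes, with leading constant arbitrarily close to one, with every continuous linear rule $A$, including rules built from $\Sigma$. The remainder is of order $M^2/n$ times the squared $p$-th power mean of the $n$ largest singular values of $A$, where $1/p+1/q=1/2$. For every $K$, $\Sigma$ and ellipsoid, this bound is the minimax risk, up to constants depending on $q$, when an observed reference channel leaks into the data through an unknown contraction.

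Under the Hilbert scale assumptions of Florens and Simoni, we deduce the exact minimax rate for mildly ill-posed operators whose closed range has infinite codimension. The known-covariance rate is attainable if and only if $4(\beta+a)/q\le 2(\beta-s)+1$. Here $\beta$ is the regularity of $x$, $a$ is the degree of ill-posedness of $\Sigma^{-1/2}K$, and $s$ is the order in their continuity condition. A second estimator uses none of $\beta,a,s$. It attains the minimax rate when this inequality holds, and loses at most a factor $\log^3 n$ otherwise.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be separable real Hilbert spaces and let $K:\mathcal X\to\mathcal Y$ be a known bounded operator. We wish to recover $x$ from

$$Y_i=Kx+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $U_i$ are i.i.d. and centered, with covariance operator $\Sigma$. The average $\hat Y$ has mean $Kx$ and covariance $\Sigma/n$.

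Florens and Simoni [8] showed that the difficulty of this problem is governed by $\Sigma^{-1/2}K$ rather than by $K$. Suppose that $K$ smooths by $a_0$ orders in a Hilbert scale, while $\Sigma^{-1/2}K$ smooths by only $a<a_0-1/2$. For a signal of regularity $\beta$, deterministic regularization theory gives a squared error of order $n^{-\beta/(\beta+a_0)}$. The posterior mean of [8], with a suitable Gaussian prior, attains the faster rate $n^{-2\beta/(2\beta+2a+1)}$. They also found a compatibility condition between $K$, $\Sigma$ and the prior under which the posterior mean is continuous in the data.

This posterior mean involves $\Sigma^{-1}$, and $\Sigma$ is taken as known in [8], as it is in other non-diagonal analyses [1, 10]. In applications, $\Sigma$ is usually a feature of the unknown law of the data. The sample covariance has rank less than $n$, while the gain comes from the small eigenvalues of $\Sigma$. It is therefore unclear whether the faster rate can actually be reached.

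For a finite-dimensional parameter, this is the classical question of feasible generalized least squares [21]. Carrasco and Florens [4] treat a continuum of moment conditions, and Portier and Segers [20] treat a growing number of control variates.

For ill-posed problems, Harrach, Jahn and Potthast [11] obtain the deterministic rate without knowing the noise law. The closest work is that of Jahn [12], who estimates the noise variances along the singular vectors of $K$. Under a coordinatewise kurtosis bound he reaches, in probability, the best rate of spectral cut-off, up to an arbitrarily small loss in the exponent and a discretization term. Bochkina and Rodrigues [2] plug estimated variances into a Bayesian sequence model. These two methods use variances in a basis fixed beforehand, so they do not exploit correlations. We know of no earlier result giving the minimax cost of an unknown non-diagonal $\Sigma$ in (1.1).

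We determine this cost in three steps.

1. Theorem 2.1 is an oracle inequality over all bounded linear rules, with no assumption linking $K$, $\Sigma$ and the parameter set. Theorem 2.2 shows that, in the presence of a reference channel, the bound is of the exact minimax order for every such triple.
2. Theorem 2.3 gives the minimax rate under the assumptions of [8], for mildly ill-posed $K$ whose closed range has infinite codimension. Without their continuity condition, the whole gain is lost, even for Gaussian noise. With it, the whole gain is kept exactly when (2.5) below holds.
3. Theorem 3.1 removes the need to know the regularity of $x$.

The upper bounds rest on a dimension-free lower-tail inequality for sample covariances in Schatten norm (Lemma 1). It has no logarithmic factor and assumes only one moment of the norm.

Several ideas are borrowed. That lower tails need few moments is known from [17, 22], in finite dimension and under conditions on the marginals. Following a spectral potential through rank-one updates is the method of [22]. The duality between linear minimax risk and Gaussian Bayes risk goes back to [19]; see [13, 18] for non-commuting operators and [16] for uncertain covariances. Unobserved rare events are a standard device in lower bounds for mean estimation [6].

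The rest of this section describes the model. Section 2 states the main results, Section 3 treats adaptation, and Section 4 contains the proofs.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values (approximation numbers) of a bounded operator, $\|A\|_{S_r}$ for its Schatten norm, and $\mathcal R(A)$ for its range. The positive part of a self-adjoint $H$ is $H_+$. The constants $c,C$ are universal and $c_q,C_q$ depend only on $q$; they may change from line to line. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on fixed parameters, but not on $n$, $N$ or the particular noise law.

### 1.1. Sampling distribution and examples

Let $M>0$. For $2\le q<\infty$, let $\mathcal P_q(M)$ be the set of centered laws with $\mathbf E\|U\|^q\le M^q$. Let $\mathcal P_\infty(M)$ be the set of centered **Gaussian** laws with $\mathbf E\|U\|^2\le M^2$. In all cases $\operatorname{tr}\Sigma\le M^2$. Our estimators use $q$ and $M$. Throughout,

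$$\frac1p+\frac1q=\frac12,\qquad r=\frac q2,\qquad\text{so that}\quad \frac2p=1-\frac1r.$$

**Example 1.** *Reference channel.* Auxiliary sensors record a disturbance $Z_i\in\ell^2$, which also leaks into the measurement. One observes the pairs $(Y_i,Z_i)$, where

$$Y_i=Kx+G_i+\Theta Z_i,\qquad G_i\sim\mathcal N(0,\Sigma).\tag{1.2}$$

The $G_i$ and $Z_i$ are independent, and $\Theta:\ell^2\to\mathcal Y$ is an unknown operator with $\|\Theta\|\le1$. This is the setting of adaptive noise cancelling [24]. It is model (1.1) on $\mathcal Y\oplus\ell^2$, with operator $(K,0)$ and noise $(G_i+\Theta Z_i,Z_i)$. The covariance of this noise determines $\Theta$ on the support of $Z_i$. If it is known, the disturbance can therefore be removed exactly.

**Example 2.** *Instrumental regression.* Let $\xi=\varphi(Z)+\eta$ with $\mathbf E(\eta\mid W)=0$, and suppose, as in [8], that the law of $(Z,W)$ is known. For a bounded $\mathcal Y$-valued map $g$, the variables $Y_i=\xi_i\,g(W_i)$ satisfy (1.1) with $K\varphi=\mathbf E[\varphi(Z)g(W)]$. Here $\Sigma$ involves the unknown function $\mathbf E(\xi^2\mid W)$. The noise law depends on $\varphi$, which our upper bounds allow because they hold for each pair of signal and noise law.

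### 1.2. Risk and main assumptions

The parameter set is an ellipsoid $\mathcal E=\{\Lambda v:\|v\|\le1\}$, where $\Lambda\ne0$ is a compact operator on $\mathcal X$. For bounded $A:\mathcal Y\to\mathcal X$, put

$$R(A,\Sigma)=\|(AK-I)\Lambda\|^2+\frac1n\operatorname{tr}(A\Sigma A^*).\tag{1.3}$$

This is the maximal risk of $A\hat Y$ over $\mathcal E$. The cost of learning $A$ from the data will be measured by the norm

$$|A|_n=\Big(\frac1n\sum_{j=1}^n s_j(A)^p\Big)^{1/p},\tag{1.4}$$

with $|A|_n=\|A\|$ when $p=\infty$. Define

$$\Phi_n(M)=\inf_A\Big\{R(A,\Sigma)+\frac{M^2}{n}|A|_n^2\Big\}.\tag{1.5}$$

The following assumptions are used only to compute rates. Let $(e_j)_{j\ge1}$ be an orthonormal basis of $\mathcal X$, and let $P_N$ be the projection onto $\mathcal V_N=\operatorname{span}(e_1,\dots,e_N)$. Put $Le_j=je_j$, $\|x\|_t=\|L^tx\|$ and $\mathcal X_\beta(\varrho)=\{x:\|x\|_\beta\le\varrho\}$. Fix $a>0$, $s>1/2$ and $C_0\ge1$.

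**Assumption A.** *$\Sigma$ is injective, $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$, and for all $x$,*
$$C_0^{-1}\|x\|_{-a}\le\|\Sigma^{-1/2}Kx\|\le C_0\|x\|_{-a}.$$

**Assumption B.** *If $\|x\|_s<\infty$, then $Kx\in\mathcal R(\Sigma)$ and $\|\Sigma^{-1}Kx\|\le C_0\|x\|_s$.*

**Assumption C.** *$\|Kx\|\asymp\|x\|_{-a_0}$ for some $a_0\in(a+\frac12,\,2a+s]$, and $\mathcal R(K)^\perp$ is infinite-dimensional.*

Assumption A corresponds to A.1 and A.2 of [8]. Assumption B is their continuity condition C.1 with an explicit constant.

The interval in Assumption C is forced by the other two assumptions. Indeed, $KL^a$ must be Hilbert–Schmidt, and $\|\Sigma^{-1/2}Ke_j\|^2\le\|Ke_j\|\,\|\Sigma^{-1}Ke_j\|$. The condition on $\mathcal R(K)^\perp$ says that the model is overidentified, as in Example 1.

## 2. Main results

Fix $\varepsilon\in(0,1/8]$ and $n\ge1/\varepsilon$, and let $m=\lceil\varepsilon n\rceil$. From the first $2m$ observations, form

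$$V_i=\frac{Y_{2i}-Y_{2i-1}}{\sqrt2},\qquad \hat\Sigma=\frac1m\sum_{i=1}^mV_i\otimes V_i.\tag{2.1}$$

Let $\hat A$ be a finite-rank operator that minimizes, within a factor $1+\varepsilon$, the convex criterion

$$\hat{\mathcal C}(A)=R(A,\hat\Sigma)+\frac{\tau}{n}|A|_n^2,\qquad \tau=C_q\,\varepsilon^{-4}M^2.\tag{2.2}$$

The estimator $\hat x$ is $\hat A$ applied to the average of the remaining $n-2m$ observations.

**Theorem 2.1.** *Let $q\in[2,\infty]$, and let the constant $C_q$ in (2.2) be large enough. For every bounded $K$, every compact ellipsoid $\mathcal E$ and every noise law in $\mathcal P_q(M)$,*

$$\sup_{x\in\mathcal E}\mathbf E\|\hat x-x\|^2\le(1+16\varepsilon)\inf_A\Big\{R(A,\Sigma)+C_q\,\varepsilon^{-4}\frac{M^2}{n}|A|_n^2\Big\}.\tag{2.3}$$

*The infimum is over all bounded operators $A:\mathcal Y\to\mathcal X$.*

**Remark 2.1.** For $q=2$, the remainder is of order $M^2\|A\|^2/n$, the error term of deterministic regularization theory. For Gaussian noise it is at most of order $M^2\|A\|_{S_2}^2/n^2$. This is the effect of adding white noise of variance $M^2/n$ to each observation.

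### 2.1. Exactness of the remainder

**Theorem 2.2.** *Let $q\in[2,\infty]$ and $n\ge8$. Consider model (1.2) with any bounded $K$, any compact ellipsoid $\mathcal E$ and any $\Sigma$ with $\operatorname{tr}\Sigma\le M^2$. Let $P_Z$ denote the law of $Z_i$.*

*(i) With the infimum taken over all estimators,*

$$c_q\,\Phi_n(M)\le\inf_{\tilde x}\ \sup_{P_Z\in\mathcal P_q(M)}\ \sup_{\|\Theta\|\le1}\ \sup_{x\in\mathcal E}\mathbf E\|\tilde x-x\|^2\le C_q\,\Phi_n(M).$$

*The lower bound already holds for one known law $P_Z$ with injective covariance.*

*(ii) If $\Theta$ is known, the minimax risk lies between $c\,\Phi_n(0)$ and $\Phi_n(0)$.*

In this model, ignorance of the covariance thus changes the minimax risk from $\Phi_n(0)$ to $\Phi_n(M)$. The theorem covers non-compact, non-injective and severely ill-posed operators alike.

**Remark 2.2.** The quantity $\Phi_n(M)$ has a Bayesian meaning. Take a centered Gaussian prior with covariance $\Lambda Q\Lambda^*$, where $\operatorname{tr}Q\le1$. Inflate the noise covariance to $(\Sigma+\Gamma)/n$, where

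$$\Gamma\ge0,\qquad\operatorname{tr}\Gamma\le M^2,\qquad\|\Gamma\|_{S_{q/2}}\le M^2n^{2/q-1}.$$

By Lemma 3, $\Phi_n(M)$ is within a factor two of the largest trace of a posterior covariance obtained in this way.

### 2.2. Operators with polynomial spectra

Let $\mathcal P$ be the set of laws in $\mathcal P_q(M)$ whose covariance satisfies Assumptions A and B. Put

$$\psi_{\rm kn}=n^{-\frac{2\beta}{2\beta+2a+1}},\qquad\psi_{\rm det}=n^{-\frac{\beta}{\beta+a_0}},\qquad\psi_q=n^{-\frac{4\beta(1-1/q)}{2\beta+4a+2s+1-2/q}}.$$

The first is the rate for known $\Sigma$, and the second is the deterministic rate.

**Theorem 2.3.** *Let $K$ satisfy Assumption C, and let $q\in[2,\infty]$ and $\beta,\varrho>0$. If $M$ and $C_0$ exceed a constant depending only on $K$, $a$ and $q$, then*

$$\inf_{\tilde x}\ \sup_{P\in\mathcal P}\ \sup_{x\in\mathcal X_\beta(\varrho)}\mathbf E\|\tilde x-x\|^2\asymp\max\big\{\psi_{\rm kn},\ \min(\psi_{\rm det},\psi_q)\big\}.\tag{2.4}$$

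*The estimator $\hat x$ with $\varepsilon=1/8$, which does not use $a$, $s$ or $C_0$, attains this rate.*

**Corollary 1.** *Under the conditions of Theorem 2.3, the minimax rate equals $\psi_{\rm kn}$ if and only if*

$$\frac{4(\beta+a)}{q}\le2(\beta-s)+1.\tag{2.5}$$

*For $q=2$ it equals $\psi_{\rm det}$. If Assumption B is dropped from the definition of $\mathcal P$, it equals $\psi_{\rm det}$ for every $q$, including the Gaussian case.*

For Gaussian noise, (2.5) reads $s\le\beta+1/2$, which holds throughout the range considered in [8]. For heavy-tailed noise it can demand many moments. Take $a=s=\beta=1$ and $a_0=3$. The rate is then $n^{-1/4}$ with two moments and $n^{-6/17}$ with four. The known-covariance rate $n^{-2/5}$ requires eight moments, although two suffice when $\Sigma$ is known.

Above the threshold, even the constant is preserved. Let $\tilde B=\Sigma^{-1/2}K$. The posterior mean of [8], for the prior $\mathcal N(0,(n\alpha)^{-1}L^{-2s})$, is $A_\alpha\hat Y$ with

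$$A_\alpha=L^{-s}\big(\alpha I+L^{-s}\tilde B^*\tilde BL^{-s}\big)^{-1}\big(\Sigma^{-1}KL^{-s}\big)^*.$$

**Corollary 2.** *Suppose that (2.5) holds strictly, and let $\alpha\asymp n^{-(2a+2s)/(2\beta+2a+1)}$, the order prescribed in [8]. Take $\mathcal E=\mathcal X_\beta(\varrho)$ and $\varepsilon=1/\log n$. Then, uniformly over $\mathcal P$,*

$$\sup_{x\in\mathcal E}\mathbf E\|\hat x-x\|^2\le(1+o(1))\sup_{x\in\mathcal E}\mathbf E\|A_\alpha\hat Y-x\|^2.$$

## 3. An adaptive selection of the regularization level

We now dispense with the ellipsoid. Let $K$ be injective, and define

$$\mathcal A_N=\{A:\mathcal Y\to\mathcal V_N\ \text{bounded}:\ AKP_N=P_N,\ \|AK(I-P_N)\|\le1\}.$$

Each $A\in\mathcal A_N$ satisfies $\|AKx-x\|\le2\|x-P_Nx\|$ for every $x$. The set $\mathcal A_N$ is non-empty. Indeed, $\mathcal R(K^*)$ is dense, so some $A:\mathcal Y\to\mathcal V_N$ has $\|AK-P_N\|\le1/2$, and then $(AK|_{\mathcal V_N})^{-1}A\in\mathcal A_N$.

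Put $u=5\log n$ and

$$v_N(A,S)=\frac1n\Big\{\operatorname{tr}(ASA^*)+u\|ASA^*\|+M^2n^{2/q-1}\big(N^{1-2/q}+u^3\big)\|A\|^2\Big\}.\tag{3.1}$$

The estimator is built as follows.

1. Compute $\hat\Sigma$ from (2.1) with $m=\lfloor n/4\rfloor$.
2. For each $N\le n$, let $\hat A_N$ minimize $v_N(\cdot,\hat\Sigma)$ over $\mathcal A_N$ within a factor two. Set $\sigma_N^2=C_q\,v_N(\hat A_N,\hat\Sigma)$.
3. Let $\hat x_N$ be the Lugosi–Mendelson mean estimator [15], at level $e^{-u}$, applied to $(\hat A_NY_i)_{i>2m}$.
4. In the manner of Goldenshluger and Lepski [9], let $\hat N$ minimize $\hat b_N+\sigma_N$, where
$$\hat b_N=\max_{N\le N'\le n}\big(\|\hat x_{N'}-\hat x_N\|-\sigma_{N'}-\sigma_N\big)_+.$$

Let $\hat x_{\rm ad}$ be the projection of $\hat x_{\hat N}$ onto the ball of radius $n$.

**Theorem 3.1.** *Let $K$ be injective, let $n$ exceed a universal constant, and let the constant in $\sigma_N$ be large enough. For every noise law in $\mathcal P_q(M)$ and every $x$ with $\|x\|\le n$,*

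$$\mathbf E\|\hat x_{\rm ad}-x\|^2\le C_q\min_{N\le n}\Big\{\|x-P_Nx\|^2+\inf_{A\in\mathcal A_N}v_N(A,\Sigma)\Big\}+\frac8{n^2}.\tag{3.2}$$

*Under the conditions of Theorem 2.3, $\hat x_{\rm ad}$ attains the rate (2.4) whenever $q>2$ and $\psi_q\le\psi_{\rm det}$. This includes every case in which (2.5) holds. In the remaining cases it attains (2.4) within a factor $\log^3n$.*

This estimator uses only $K$, the basis $(e_j)$, $q$ and $M$.

## 4. Proofs

Besides classical inequalities, we use the following published results.

**(F1)** [14] Let $\hat S$ be the sample second moment operator of $m$ independent $\mathcal N(0,S)$ vectors, with $\|S\|\le1$. If $\max(1,\operatorname{tr}S)\le t\le m$, then $\|\hat S-S\|\le C\sqrt{t/m}$ with probability at least $1-e^{-t}$.

**(F2)** [5] For a $k\times d$ standard Gaussian matrix with $k\le d$, each of the events $s_1>\sqrt d+\sqrt k+t$ and $s_k<\sqrt d-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

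**(F3)** [3] Let $\mathcal F$ be a countable class of functions with values in $[0,t]$ and $Pf^2\le\sigma^2$. Let $\mathbb P_m$ be the empirical measure of an $m$-sample from $P$, and let $Z=\sup_{\mathcal F}(Pf-\mathbb P_mf)$. With probability at least $1-e^{-u}$,
$$Z\le\mathbf EZ+\sqrt{2u(\sigma^2+2t\,\mathbf EZ)/m}+tu/(3m).$$

**(F4)** [15] Let $u\ge1$ and $m\ge Cu$. For $m$ i.i.d. vectors in $\mathbb R^N$ with mean $\mu$ and covariance $S$, the Lugosi–Mendelson estimator satisfies $\|\hat\mu-\mu\|^2\le C(\operatorname{tr}S+u\|S\|)/m$ with probability at least $1-e^{-u}$. It does not use $S$.

**(F5)** [23] Independent positive semidefinite $N\times N$ matrices satisfy
$$\mathbf E\Big\|\sum_i W_i\Big\|\le2\Big\|\sum_i\mathbf EW_i\Big\|+C\log(2N)\,\mathbf E\max_i\|W_i\|.$$

We also use the bound $(\mathbf E\|G\|^t)^{2/t}\le t\,\mathbf E\|G\|^2$ for centered Gaussian $G$ and $t\ge2$.

The infima in (1.5), (2.2) and (2.3) may be restricted to finite-rank $A$. To see this, compose $A$ on the left with finite-rank projections increasing to $I$. The bias term converges because $\Lambda$ is compact, and the other terms do not increase.

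All our criteria are continuous in operator norm, and (2.2) and (3.1) have positive infima. We therefore choose $\hat A$ and $\hat A_N$ measurably, as the first admissible elements of fixed dense sequences.

### 4.1. A lower-tail inequality for sample covariances

**Lemma 1.** *Let $V_1,\dots,V_m$ be i.i.d. vectors in a separable Hilbert space, not necessarily centered. Let $1\le r<\infty$, $\mathbf E\|V_1\|^{2r}<\infty$, $\Sigma=\mathbf E\,V_1\otimes V_1$ and $\varepsilon\in(0,1)$. Then*

$$\mathbf E\operatorname{tr}\Big((1-\varepsilon)m\Sigma-\sum_{i=1}^mV_i\otimes V_i\Big)_+^r\le r\,(8r/\varepsilon)^{r-1}\,m\,\mathbf E\|V_1\|^{2r}.$$

*Proof.* For $r=1$, it suffices to note that the operator in parentheses is at most $m\Sigma$. Let $r>1$. By projection and Fatou's lemma, we may assume that the dimension is finite.

The function $F(H)=\operatorname{tr}H_+^r$ is convex on symmetric matrices. Its gradient is $\phi(H)$, where $\phi(t)=rt_+^{r-1}$. We claim that, for $W=w\,v\otimes v$ with $\|v\|=1$ and $w>0$,

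$$F(H+(1-\varepsilon)W)+F(H-W)-2F(H)\le r(4r/\varepsilon)^{r-1}w^r.\tag{4.1}$$

By convexity of $t\mapsto F(H+tW)$, the left side is at most

$$w\big\{(1-\varepsilon)\langle v,\phi(H+W)v\rangle-\langle v,\phi(H-W)v\rangle\big\}.$$

Put $T=4rw/\varepsilon$, $\chi(t)=r\max(t,T)^{r-1}$ and $h_\pm=\langle v,\chi(H\pm W)v\rangle$. Since $\chi-rT^{r-1}\le\phi\le\chi$, inequality (4.1) follows once we show that $(1-\varepsilon)h_+\le h_-$.

The function $\log\chi$ is $(r/T)$-Lipschitz. Hence, for $t\ne t'$,

$$\frac{\chi(t)-\chi(t')}{t-t'}\le\frac rT\big(\chi(t)+\chi(t')\big).$$

Let $(\lambda_i,a_i)$ and $(\mu_j,b_j)$ be orthonormal eigensystems of $H+W$ and $H-W$. They satisfy $(\lambda_i-\mu_j)\langle a_i,b_j\rangle=2w\langle a_i,v\rangle\langle v,b_j\rangle$. Therefore

$$\begin{aligned}h_+-h_-&=\sum_{i,j}\big(\chi(\lambda_i)-\chi(\mu_j)\big)\langle v,a_i\rangle\langle a_i,b_j\rangle\langle b_j,v\rangle\\&=2w\sum_{\lambda_i\ne\mu_j}\frac{\chi(\lambda_i)-\chi(\mu_j)}{\lambda_i-\mu_j}\langle v,a_i\rangle^2\langle v,b_j\rangle^2\ \le\ \frac\varepsilon2\,(h_++h_-).\end{aligned}$$

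This gives $(1-\varepsilon)h_+\le h_-$ and proves (4.1).

Now let $W_1=V_1\otimes V_1$. Convexity, Jensen's inequality and (4.1) applied to $2W_1$ give, for every fixed $H$,

$$\begin{aligned}\mathbf EF(H+(1-\varepsilon)\Sigma-W_1)&\le\tfrac12\mathbf E\big[F(H+2(1-\varepsilon)W_1)+F(H-2W_1)\big]\\&\le F(H)+r(8r/\varepsilon)^{r-1}\,\mathbf E\|V_1\|^{2r}.\end{aligned}$$

Apply this conditionally $m$ times, starting from $H=0$. ∎

**Lemma 2.** *Let the noise law belong to $\mathcal P_q(M)$, with $q\in[2,\infty]$, and put $D=((1-\varepsilon)\Sigma-\hat\Sigma)_+$. Then*
$$\mathbf E\|D\|_{S_r}\le C_q\,\varepsilon^{-2}M^2m^{1/r-1}.$$
*If $q=\infty$ and $t=c\varepsilon^2m$ with $c$ small enough, then $\|D\|\le M^2/t$ with probability at least $1-e^{-t}$.*

*Proof.* For $q<\infty$, use Lemma 1 and the bound $(\mathbf E\|V_1\|^q)^{2/q}\le2M^2$.

For $q=\infty$, we always have $\|D\|\le M^2$, so we may assume that $t\ge1$. Put $\lambda=M^2/t$ and apply (F1) to the vectors $(\Sigma+\lambda I)^{-1/2}V_i$, whose covariance has trace at most $t$. With probability at least $1-e^{-t}$, we get $\Sigma-\hat\Sigma\le\varepsilon(\Sigma+\lambda I)$, and then $\|D\|\le\lambda$. Consequently $\mathbf E\|D\|\le M^2/t+M^2e^{-t}\le2M^2/t$. ∎

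### 4.2. Proof of Theorem 2.1

Let $A$ have finite rank, and let $\Gamma\ge0$ be trace class. Von Neumann's inequality gives $\operatorname{tr}(A\Gamma A^*)\le\sum_js_j(A)^2s_j(\Gamma)$. Apply Hölder's inequality to the terms $j\le n$, and use $s_j(A)\le|A|_n$ for $j>n$. We obtain

$$\operatorname{tr}(A\Gamma A^*)\le\big(n^{1-1/r}\|\Gamma\|_{S_r}+\operatorname{tr}\Gamma\big)|A|_n^2.\tag{4.2}$$

With $D$ as in Lemma 2, put $\Delta=n^{1-1/r}\|D\|_{S_r}+\operatorname{tr}D$. Since $\operatorname{tr}D\le M^2$ and $n/m\le1/\varepsilon$, we have $\mathbf E\Delta\le C_q\varepsilon^{-3}M^2$.

From $(1-\varepsilon)\Sigma\le\hat\Sigma+D$ and (4.2), we get, for every fixed bounded $A$,

$$(1-\varepsilon)R(\hat A,\Sigma)\le\Big(1+\frac\Delta\tau\Big)\hat{\mathcal C}(\hat A)\le(1+\varepsilon)\Big(1+\frac\Delta\tau\Big)\hat{\mathcal C}(A).\tag{4.3}$$

The two random factors on the right are dependent. Let $\Delta^{(i)}$ be defined like $\Delta$, with the $i$-th summand deleted from $\hat\Sigma$. It is independent of $V_i$. By the min-max principle, $H\mapsto\|H_+\|_{S_r}$ is increasing. Together with the triangle inequality, this gives

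$$\Delta\le\Delta^{(i)}\le\Delta+2\|V_i\|^2/\varepsilon.$$

It follows that

$$\mathbf E\big[\Delta\|AV_i\|^2\big]\le(\mathbf E\Delta+2M^2/\varepsilon)\,\mathbf E\|AV_i\|^2.$$

The criterion $\hat{\mathcal C}(A)$ is a nonnegative constant plus a positive multiple of $\sum_i\|AV_i\|^2$. If the constant in $\tau$ is large enough, we therefore have $\mathbf E[\Delta\hat{\mathcal C}(A)]\le\varepsilon\tau\,\mathbf E\hat{\mathcal C}(A)$. Moreover, $\mathbf E\hat{\mathcal C}(A)=R(A,\Sigma)+\tau|A|_n^2/n$.

Finally, $n-2m\ge(1-4\varepsilon)n$. Given the first $2m$ observations, the risk of $\hat x$ at any $x\in\mathcal E$ is thus at most $R(\hat A,\Sigma)/(1-4\varepsilon)$. Taking expectations in (4.3) proves (2.3) with the factor

$$\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-4\varepsilon)}\le1+16\varepsilon.\qquad∎$$

### 4.3. Proof of Theorem 2.2

Suppose that $x\sim\mathcal N(0,\Omega)$ and $y\mid x\sim\mathcal N(Kx,S)$. Let $B(\Omega,S)$ be the trace of the posterior covariance. The posterior mean is the $L^2$ limit of conditional means given finitely many coordinates of $y$, so

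$$B(\Omega,S)=\inf_{\operatorname{rank}A<\infty}\big\{\operatorname{tr}\big((AK-I)\Omega(AK-I)^*\big)+\operatorname{tr}(ASA^*)\big\}.\tag{4.4}$$

In particular, $B$ is increasing in each argument and positively homogeneous in the pair. Put $\gamma_0=M^2n^{1/r-1}$ and

$$\mathcal Q=\{Q\ge0:\operatorname{tr}Q\le1\},\qquad\mathcal G=\{\Gamma\ge0:\operatorname{tr}\Gamma\le M^2,\ \|\Gamma\|_{S_r}\le\gamma_0\}.$$

**Lemma 3.** *For $M\ge0$,*
$$\Phi_n(M)\le\max_{Q\in\mathcal Q,\ \Gamma\in\mathcal G}B\Big(\Lambda Q\Lambda^*,\frac{\Sigma+\Gamma}n\Big)\le2\Phi_n(M).$$

*Proof.* For finite-rank $A$, we have

$$M^2|A|_n^2\le\max_{\Gamma\in\mathcal G}\operatorname{tr}(A\Gamma A^*)\le2M^2|A|_n^2.$$

The upper bound is (4.2). For the lower bound, let $\Gamma$ be supported on the first $n$ right singular vectors of $A$, with eigenvalues proportional to $s_j(A)^{p-2}$ and $\|\Gamma\|_{S_r}=\gamma_0$. If $p=\infty$, use only the first vector. Then $\operatorname{tr}\Gamma\le n^{1-1/r}\gamma_0=M^2$, and Hölder's inequality is an equality.

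Let $f(A;Q,\Gamma)$ be the expression in braces in (4.4), with $\Omega=\Lambda Q\Lambda^*$ and $S=(\Sigma+\Gamma)/n$. The maximum of its first term over $\mathcal Q$ is $\|(AK-I)\Lambda\|^2$. Hence $\inf_A\max_{Q,\Gamma}f$ lies between $\Phi_n(M)$ and $2\Phi_n(M)$.

The set $\mathcal Q\times\mathcal G$ is convex, and it is weak\*-compact when trace-class operators are viewed as the dual of compact operators. The function $f$ is convex in $A$ and affine in $(Q,\Gamma)$. It is weak\*-continuous in $(Q,\Gamma)$, because $\Lambda$ and $A$ are compact. Fan's minimax theorem [7] allows us to exchange the infimum and the maximum. ∎

**Upper bound in (i).** The law of $(G_i+\Theta Z_i,Z_i)$ belongs to $\mathcal P_q(C_qM)$. Given $A$, the rule $A'(y,z)=A(y-\Theta z)$ has maximal risk $R(A,\Sigma)$, and $|A'|_n\le\sqrt2\,|A|_n$. Apply Theorem 2.1 with $\varepsilon=1/8$.

**Lower bound in (i).** Let $(Q,\Gamma)$ attain the maximum in Lemma 3. We choose $P_Z$ so that, block by block, the sample typically lies in an affine hyperplane that misses the origin. A change in $\Theta$ can then imitate a change in the mean of $Y_i$.

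*Step 1: the law of $Z$.* For $k\ge0$, let $\gamma_k=4^{-k}\gamma_0$. Let $\mathcal Y_k$ be the spectral subspace of $\Gamma$ for the interval $(\gamma_{k+1},\gamma_k]$, and let $N_k$ be its dimension. Set

$$d_k=N_k+k+k_0+4n\,\mathbf 1_{\{q=\infty\}},$$

where the universal integer $k_0$ satisfies $\sum_k2e^{-(k+k_0)/32}\le1/100$. Since $\Gamma\in\mathcal G$, we have $\sum_kd_k\gamma_k\le CM^2$. For $q<\infty$ we also have $\sum_kd_k\gamma_k^r\le C_q\gamma_0^r$.

Identify $\ell^2$ with $\bigoplus_k\mathbb R^{d_k}$. Let $Z=(Z^{(k)})_k$ have independent coordinates. For $q=\infty$, those of $Z^{(k)}$ are $\mathcal N(0,\kappa^2\gamma_k)$. For $q<\infty$, they are distributed as

$$\kappa\sqrt{n\gamma_k}\,(\xi-1/n),\qquad\xi\sim\text{Bernoulli}(1/n).$$

In the Gaussian case, $\mathbf E\|Z\|^2\le C\kappa^2M^2$. In the other case, use $(\xi-1/n)^2\le\xi+n^{-2}$ and Rosenthal's inequality for nonnegative summands:

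$$\mathbf E\|Z\|^{q}\le C_q\kappa^q\Big\{\Big(\sum_kd_k\gamma_k\Big)^r+n^{r-1}\sum_kd_k\gamma_k^r\Big\}\le C_q\kappa^qM^q.$$

We fix $\kappa=\kappa(q)\in(0,1]$ so that $P_Z\in\mathcal P_q(M)$. The covariance of $Z$ is injective.

We claim that, with probability at least $1-e^{-d_k/32}$, there is a vector $w_k\in\mathbb R^{d_k}$, depending only on $Z_1,\dots,Z_n$, such that

$$\langle Z_i^{(k)},w_k\rangle=1\quad(i\le n),\qquad\|w_k\|^2\le\frac{16n}{\kappa^2\gamma_kd_k}.\tag{4.5}$$

For $q<\infty$, let $J$ be the set of coordinates of block $k$ whose $n$ Bernoulli variables all vanish. Since $(1-1/n)^n\ge1/4$, Hoeffding's inequality gives $|J|\ge d_k/8$ with the stated probability. Take $w_k=-\sqrt{n/\gamma_k}\,\mathbf 1_J/(\kappa|J|)$.

For $q=\infty$, we have $d_k\ge4n$. By (F2), the matrix with rows $Z_i^{(k)}$ has least singular value at least $\kappa\sqrt{\gamma_kd_k}/4$ with the stated probability. Take for $w_k$ the solution of least norm. This proves the claim.

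*Step 2: a random leak.* Let $\Theta=\bigoplus_k\Theta_k$, where $\Theta_k:\mathbb R^{d_k}\to\mathcal Y_k$ has independent $\mathcal N(0,1/(16d_k))$ entries. By (F2), $\|\Theta_k\|>1$ has probability at most $e^{-2d_k}$, so $\Theta$ is almost surely bounded. The probability that $\|\Theta\|>1$ and the probability that (4.5) fails for some $k$ add up to at most $1/100$.

Condition on a sample $Z_1,\dots,Z_n$ for which (4.5) holds for every $k$. Put

$$\zeta_k=\frac{\Theta_kw_k}{\|w_k\|^2},\qquad\Theta_k'=\Theta_k\Big(I-\frac{w_k\otimes w_k}{\|w_k\|^2}\Big).$$

These Gaussian variables are independent, and $\Theta_kZ_i^{(k)}=\Theta_k'Z_i^{(k)}+\zeta_k$ for all $i$. The vector $\zeta_k$ is isotropic in $\mathcal Y_k$, with variance per coordinate

$$\frac1{16d_k\|w_k\|^2}\ge\frac{\kappa^2\gamma_k}{256n}.$$

Let $\Theta'=\bigoplus_k\Theta_k'$. Then $\zeta=\sum_k\zeta_k=(\Theta-\Theta')Z_1$ is a Gaussian vector in $\mathcal Y$ with covariance at least $\kappa^2\Gamma/(256n)$. Writing $\bar G$ for the average of the $G_i$, we have

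$$Y_i=y+(G_i-\bar G)+\Theta'Z_i,\qquad y=Kx+\bar G+\zeta.$$

The variables $(G_i-\bar G)_i$ and $\Theta'$ are independent of $(\bar G,\zeta)$. Hence any estimator is a randomized function of $y$, and the noise in $y$ has covariance $S\ge c_q(\Sigma+\Gamma)/n$.

*Step 3: a random signal.* Let $x=\Lambda v$, with $v\sim\mathcal N(0,Q/100)$ independent of everything else. By Markov's inequality, $x\in\mathcal E$ with probability at least $99/100$.

Under the conditioning of Step 2, the posterior of $x$ given $y$ is Gaussian. By (4.4) and Lemma 3, its covariance has trace

$$b=B(\Lambda Q\Lambda^*/100,S)\ge c_q\Phi_n(M).$$

A centered Gaussian vector $g$ with $\mathbf E\|g\|^2=b$ has $\mathbf E\|g\|^4\le3b^2$. The Paley–Zygmund inequality gives $\mathbf P(\|g\|^2\ge b/2)\ge1/12$. By Anderson's inequality, the same bound holds for every translate of $g$.

Removing the conditioning, every estimator $\tilde x$ satisfies

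$$\mathbf P\Big(\|\tilde x-x\|^2\ge\tfrac12c_q\Phi_n(M),\ \|\Theta\|\le1,\ x\in\mathcal E\Big)\ge\frac1{12}-\frac2{100}\ge\frac1{20}.$$

Since $(x,\Theta)$ is independent of $(G_i,Z_i)_i$, the maximal risk is at least $c_q\Phi_n(M)/40$.

**Proof of (ii).** If $\Theta$ is known, the data are equivalent to the variables $Kx+G_i$ together with the independent $Z_i$. Linear rules give the upper bound. Lemma 3 with $M=0$, followed by Step 3 with $\zeta=0$, gives the lower bound. ∎

### 4.4. Proof of Theorem 2.3

Write $\bar a=2a+s$. Define $N_{\rm kn}$, $N_{\rm det}$ and $N_q$ by $N_\bullet^{-2\beta}=\psi_\bullet$. They are the values of $N$ at which $N^{-2\beta}$ equals, respectively,

$$\frac{N^{2a+1}}n,\qquad\frac{N^{2a_0}}n,\qquad n^{2/q-2}N^{2\bar a+1-2/q}.\tag{4.6}$$

All three are positive powers of $n$ not exceeding $n$.

**Upper bound.** We use a Galerkin operator, as in [10]. Let $J=\lceil C_0^{2/a}N\rceil$, and regard $T_J=P_J\tilde B^*\tilde BP_J$ as an operator on $\mathcal V_J$. Assumption A gives $T_J^{-1}\le C_0^2L^{2a}$ on $\mathcal V_J$. Define

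$$A_N=P_NT_J^{-1}(\Sigma^{-1}KP_J)^*.$$

Then $A_NK=P_NT_J^{-1}P_J\tilde B^*\tilde B$, so $A_NKP_J=P_N$. For $h\perp\mathcal V_J$,

$$\|A_NKh\|\le\|P_NT_J^{-1}P_N\|^{1/2}\,\|\tilde Bh\|\le C_0^2(N/J)^a\|h\|\le\|h\|.$$

Using Assumption B for the last bound, we conclude that

$$A_N\in\mathcal A_N,\qquad A_N\Sigma A_N^*=P_NT_J^{-1}P_N\le C_0^2N^{2a}P_N,\qquad\|A_N\|\lesssim N^{\bar a}.\tag{4.7}$$

The squared bias of $A_N$ is at most $4\varrho^2N^{-2\beta}$, and $|A_N|_n^2\le(N/n)^{1-2/q}\|A_N\|^2$. Theorem 2.1 with $N\asymp\min(N_{\rm kn},N_q)$ gives the bound $\max(\psi_{\rm kn},\psi_q)$.

By Assumption C, $\|P_Nx\|\lesssim N^{a_0}\|Kx\|$. Hence there is also an operator $A_N'$ with

$$A_N'\in\mathcal A_N,\qquad A_N'K=P_N,\qquad\|A_N'\|\lesssim N^{a_0}.\tag{4.8}$$

With $N\asymp N_{\rm det}$, it gives the bound $\psi_{\rm det}$. Since $\psi_{\rm kn}\le\psi_{\rm det}$, the smaller of the two bounds is the right side of (2.4).

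**Lower bound.** Let $N=\lceil\min\{N_{\rm kn},\max(N_{\rm det},N_q)\}\rceil$, so that $N\le n$ and the claimed rate is of order $N^{-2\beta}$. Put $\mathcal I=\{N+1,\dots,2N\}$.

*A Gaussian model.* Let $\mathcal Y^0=\ell^2\oplus\ell^2$, with bases $(f_j)$ and $(g_j)$, and let $K_0e_j=j^{-a_0}f_j$. Take independent variables $\eta_j,\eta_j'\sim\mathcal N(0,1)$ and $\xi_j\sim\mathcal N(0,N^{2a_0-1})$. Let $\Sigma_0$ be the covariance of

$$G=\sum_jj^{a-a_0}\eta_jf_j+\sum_{j\in\mathcal I}\xi_j\big(j^{-a_0}f_j+N^{-\bar a}g_j\big)+\sum_{j\notin\mathcal I}j^{-1}\eta_j'g_j.$$

It is injective. Because $a+1/2<a_0\le\bar a$, its trace is bounded by a constant $M_0^2$ depending only on $a_0-a$.

The vector $w_j=j^{a_0}f_j-N^{\bar a}\mathbf 1_{\{j\in\mathcal I\}}g_j$ satisfies $\langle w_j,G\rangle=j^a\eta_j$. Therefore $\Sigma_0w_j=j^{2a}K_0e_j$. Also $\langle w_j,K_0e_j\rangle=1$ and $\|w_j\|\le2j^{\bar a}$. As $\Sigma_0$ is block diagonal,

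$$\|\Sigma_0^{-1/2}K_0x\|=\|x\|_{-a},\qquad\|\Sigma_0^{-1}K_0x\|\le2\|x\|_s.\tag{4.9}$$

*The value of $\Phi_n$.* Apply Lemma 3 to $(K_0,\Sigma_0,M_0)$, with $\Lambda=\varrho L^{-\beta}$ and

$$\Omega=\omega\sum_{j\in\mathcal I}e_j\otimes e_j,\qquad\Gamma=\lambda\sum_{j\in\mathcal I}g_j\otimes g_j,$$

where $\omega=\varrho^2(2N)^{-2\beta}/N$ and $\lambda=M_0^2n^{1/r-1}N^{-1/r}$. These choices are admissible, since $N\le n$.

The resulting Bayes problem separates over $j\in\mathcal I$. After rescaling, coordinate $j$ provides the two observations

$$x_j+n^{-1/2}(j^a\eta_j+\xi_j),\qquad n^{-1/2}\big(\xi_j+N^{\bar a}\sqrt\lambda\,\eta_j'\big).$$

Regressing the first on the second leaves a noise variance of at least

$$\frac1n\Big\{N^{2a}+\frac12\min\big(N^{2a_0-1},N^{2\bar a}\lambda\big)\Big\}.$$

The posterior variance of $x_j$ is at least half the minimum of this quantity and $\omega$. Summing over $\mathcal I$ gives

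$$\Phi_n(M_0)\gtrsim\min\Big\{N^{-2\beta},\ \frac{N^{2a+1}}n+\min\Big(\frac{N^{2a_0}}n,\ n^{2/q-2}N^{2\bar a+1-2/q}\Big)\Big\}=N^{-2\beta}.$$

The equality follows from (4.6) and the choice of $N$.

*Transfer to $K$.* By Theorem 2.2(i), the reference channel model built on $(K_0,\Sigma_0)$ has minimax risk $\gtrsim N^{-2\beta}$. Its operator is $K_1=(K_0,0)$. Its noise is $S_\Theta(G,Z)$, where $S_\Theta(y,z)=(y+\Theta z,z)$. The map $S_\Theta$ and its inverse have norm at most two, and $S_\Theta K_1=K_1$. The covariance $\Sigma_1$ of $(G,Z)$ is injective, and $(K_1,\Sigma_1)$ satisfies (4.9).

By Assumption C, there is a fixed isomorphism $\mathcal J:\mathcal Y^0\oplus\ell^2\to\mathcal Y$ with $\mathcal JK_1=K$. It sends $f_j$ to $j^{a_0}Ke_j$, and maps the remaining summands unitarily onto $\mathcal R(K)^\perp$.

Put $F=\mathcal JS_\Theta$ and $\Sigma=F\Sigma_1F^*$. Then $K=FK_1$, and

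$$\|\Sigma^{-1/2}Kx\|^2=\sup_{w\ne0}\frac{\langle w,Kx\rangle^2}{\langle\Sigma w,w\rangle}=\|\Sigma_1^{-1/2}K_1x\|^2,\qquad\Sigma^{-1}K=(F^*)^{-1}\Sigma_1^{-1}K_1.$$

So the law of $F(G,Z)$ belongs to $\mathcal P$ for every contraction $\Theta$, once $M$ and $C_0$ exceed a constant depending on $K$, $a$ and $q$. Since $\mathcal J$ is known and invertible, the lower bound carries over. ∎

### 4.5. Proof of Corollary 1

We have $\psi_{\rm det}/\psi_{\rm kn}\to\infty$. The rate therefore equals $\psi_{\rm kn}$ exactly when $\psi_q\le\psi_{\rm kn}$, that is, when

$$(2-2/q)(2\beta+2a+1)\ge2\beta+4a+2s+1-2/q.$$

This is (2.5). For $q=2$, we have $\psi_2=n^{-\beta/(\beta+\bar a)}\ge\psi_{\rm det}$.

Now drop Assumption B. The upper bound $\psi_{\rm det}$ from (4.8) did not use it. The enlarged class contains the class $\mathcal P$ for every large $s$, and the required size of $M$ and $C_0$ does not depend on $s$. Choosing $s$ so that $\psi_q\ge\psi_{\rm det}$ gives the lower bound. ∎

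### 4.6. Proof of Corollary 2

Let $N=\lceil N_{\rm kn}\rceil$, so that $\alpha\asymp N^{-2a-2s}$. Put $H=L^{-s}\tilde B^*\tilde BL^{-s}$. Assumption A gives $H\ge C_0^{-2}L^{-2a-2s}$, and hence

$$\|L^{-s}(\alpha I+H)^{-1}\|^2\le\frac1\alpha\|L^{-s}(\alpha I+H)^{-1}L^{-s}\|\le\frac1\alpha\sup_j\frac{j^{-2s}}{\alpha+C_0^{-2}j^{-2a-2s}}\lesssim N^{2\bar a}.$$

Also $s_j(L^{-s}(\alpha I+H)^{-1})\le j^{-s}/\alpha$. By Assumption B,

$$s_j(A_\alpha)\lesssim N^{\bar a}\min\{1,(N/j)^s\}.$$

Since $sp>1$, this yields $|A_\alpha|_n^2/n\lesssim n^{2/q-2}N^{2\bar a+1-2/q}$. When (2.5) is strict, this is smaller than $\psi_{\rm kn}$ by a positive power of $n$.

With $\Omega$ and $\omega$ defined as in Section 4.4 for this $N$, Assumption A gives

$$R(A_\alpha,\Sigma)\ge B(\Omega,\Sigma/n)\ge\frac{N}{\omega^{-1}+nC_0^2N^{-2a}}\gtrsim\psi_{\rm kn}.$$

The result follows from (2.3) with $A=A_\alpha$ and $\varepsilon=1/\log n$. ∎

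### 4.7. Proof of Theorem 3.1

**Lemma 4.** *In the setting of Theorem 3.1, fix $N\le n$. With probability at least $1-e^{-u}$, every bounded $A:\mathcal Y\to\mathbb R^N$ satisfies*

$$\operatorname{tr}(A\Sigma A^*)\le4\operatorname{tr}(A\hat\Sigma A^*)+C_q\lambda\|A\|^2,\qquad\lambda=M^2\Big(\frac{N+u}n\Big)^{1-2/q}.$$

*Proof.* For $q=\infty$, use the last statement of Lemma 2 with $\varepsilon=1/2$.

For $q<\infty$, put $t=M^2(n/(N+u))^{2/q}$ and $V'=V\mathbf 1_{\{\|V\|^2\le t\}}$. Then

$$\mathbf E\|V\|^2\mathbf 1_{\{\|V\|^2>t\}}\le t^{1-r}\,\mathbf E\|V\|^q\le C_q\lambda,\qquad\frac{tu}m\le C\lambda.$$

Let $\mathcal F$ be the class of functions $V\mapsto\|AV'\|^2$ with $\|A\|\le1$. It is separable in the supremum norm and stable under multiplication by numbers in $[0,1]$. Its members take values in $[0,t]$.

Apply Lemma 1 to the $V_i'$ with $\varepsilon=1/2$. Since $A$ has rank at most $N$, Hölder's inequality gives

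$$\mathbf E\sup_{\mathcal F}\big(\tfrac12Pf-\mathbb P_mf\big)\le C_qM^2(N/m)^{1-1/r}\le C_q\lambda.$$

For $v>0$, let $Z_v=\sup\{Pf-\mathbb P_mf:f\in\mathcal F,\ Pf\le v\}$. Then $\mathbf EZ_v\le v/2+C_q\lambda$. By (F3) with $\sigma^2=tv$, with probability at least $1-e^{-u}$,

$$Z_v\le\frac v2+C_q\lambda+C_q\sqrt{\lambda(v+\lambda)}.$$

Take for $v$ a large multiple of $\lambda$, so that the right side is at most $3v/4$. On this event, any $f$ with $Pf>v$ can be rescaled to have mean $v$, which gives $\mathbb P_mf\ge Pf/4$. Hence $Pf\le4\mathbb P_mf+v$ throughout $\mathcal F$. Adding the truncation error proves the lemma. ∎

Apply Lemma 4 for every $N\le n$. The case $N=1$, applied to the functionals $\langle h,A\,\cdot\rangle$ with $\|h\|=1$, controls $\|A\Sigma A^*\|$. On the intersection of these events,

$$\frac1n\big\{\operatorname{tr}(\hat A_N\Sigma\hat A_N^*)+u\|\hat A_N\Sigma\hat A_N^*\|\big\}\le C_q\,v_N(\hat A_N,\hat\Sigma)\qquad(N\le n).$$

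Now apply (F4), conditionally on the first $2m$ observations, and write $b_N=\|x-P_Nx\|$. Outside an event of probability at most $2ne^{-u}=2n^{-4}$,

$$\|\hat x_N-x\|\le2b_N+\sigma_N\qquad(N\le n).\tag{4.10}$$

Assume (4.10) and fix $N$. Since $b_N$ is non-increasing, $\hat b_N\le4b_N$. Therefore $\hat b_{\hat N}+\sigma_{\hat N}\le4b_N+\sigma_N$. If $\hat N\le N$, then

$$\|\hat x_{\hat N}-x\|\le\hat b_{\hat N}+\sigma_{\hat N}+\sigma_N+\|\hat x_N-x\|\le6b_N+3\sigma_N.$$

If $\hat N>N$, then $\|\hat x_{\hat N}-x\|\le2b_N+\sigma_{\hat N}\le6b_N+\sigma_N$.

Projection onto the ball does not increase the error, and it bounds the loss by $4n^2$. Thus, for every $A\in\mathcal A_N$,

$$\mathbf E\|\hat x_{\rm ad}-x\|^2\le72b_N^2+C_q\,\mathbf Ev_N(A,\hat\Sigma)+8n^{-2}.$$

For $q<\infty$, we have $\mathbf E\max_i\|V_i\|^2\le2M^2n^{2/q}$. In the Gaussian case, the moment of order $2\log n$ gives $\mathbf E\max_i\|V_i\|^2\le CM^2\log n$. In both cases (F5) yields

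$$u\,\mathbf E\|A\hat\Sigma A^*\|\le2u\|A\Sigma A^*\|+Cu^3M^2n^{2/q-1}\|A\|^2.$$

Hence $\mathbf Ev_N(A,\hat\Sigma)\le Cv_N(A,\Sigma)$, which proves (3.2).

It remains to read off the rates. If $q>2$, insert the operator (4.7) with $N\asymp\min(N_{\rm kn},N_q)$. This $N$ is a positive power of $n$, so $u\lesssim N$ and $u^3\lesssim N^{1-2/q}$. The risk is then $\lesssim\max(\psi_{\rm kn},\psi_q)$, which is the rate (2.4) when $\psi_q\le\psi_{\rm det}$.

In all other cases the rate (2.4) is $\psi_{\rm det}$. The operator (4.8) satisfies $v_N(A_N',\Sigma)\lesssim u^3N^{2a_0}/n$, and $N\asymp N_{\rm det}$ gives a risk $\lesssim\psi_{\rm det}\log^3n$. ∎
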